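\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=6.6in,top=1.1in,bottom=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title{Proximal causal inference without bridge functions:\\ proxies from an unknown exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Proximal causal inference recovers causal effects from two proxies of an unmeasured confounder, provided that one proxy is complete and that a confounding bridge function exists. Completeness is usually defended by appeal to exponential families. Bridge functions, however, can fail to exist in those very families, for instance with a normal proxy and a logistic outcome. We show that the exponential family structure can take the place of the bridge function, even when the family is unknown. We consider a proxy each of whose components enters its conditional density through one scalar statistic. The statistics, the base density and the map from the confounder to the natural parameter are all unspecified. We require that this map be one-to-one, that the statistics and natural parameters not be discrete, and that the natural parameter be sub-Gaussian given the proxy. We prove that (i) if the other proxy is complete and the first has one component, the counterfactual distributions are identified with no restriction on how the confounder affects the outcome; (ii) with several components, the same holds under a further condition that is automatic for bounded natural parameters and cannot be dropped; (iii) if the proxy is independent of treatment and outcome given the confounder, the second proxy can be discarded, under nondegeneracy conditions that hold generically even for binary treatment and outcome. We also give a uniformly consistent estimator and uniformly valid confidence sets on compact nonparametric submodels.
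\end{abstract}

\noindent {\bf keywords:} Completeness, Confounding bridge function, Exponential family, Identification, Proximal causal inference, Single proxy

\section{Introduction}\label{sec:intro}

In most observational studies the factors that drive both treatment and outcome are recorded only through error-prone measurements, such as laboratory values or test scores. Adjusting for these measurements as though they were the confounders leaves a bias that does not shrink with the sample size. Proximal causal inference \citep{miao2018,tchetgen2024} removes this bias by using a treatment proxy $Z$ and an outcome proxy $W$ of the unmeasured confounder $U$.

Two routes to identification underlie this literature. \citet{miao2018} assume that $Z$ is complete for $U$ and that an outcome confounding bridge function exists. \citet{cui2024} assume that $W$ is complete for $U$ and that a treatment confounding bridge function exists, and they combine the two routes into a doubly robust estimator. Later work has dispensed with uniqueness of the bridge functions \citep{zhang2023}, or has traded completeness for the existence of both of them \citep{kallus2021}. In each case an integral equation of the first kind must have an exact solution.

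These two kinds of assumption sit uneasily together. The standard argument for completeness, which \citet{cui2024} also invoke, is that it holds in exponential families \citep{newey2003}. But conditional expectations in an exponential family are analytic in the natural parameter, and a bridge function passes this property on to the causal mechanism. If $W$ is a normal confounder plus a normal error and $Z$ is complete, an outcome bridge function exists only if the regression of the outcome on $U$ is an entire function. This excludes thresholds, kinks and even logistic regression (Section~\ref{sec:connection}). An investigator who is prepared to reason about how a proxy was measured must thus also accept a restriction on the way the confounder acts.

In this paper, we show that an assumption about measurement can be used in place of that restriction. We suppose that one proxy, say $W=(W_1,\dots,W_p)$, has conditional density
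\[
f(w|u)=b(w)\exp\Big\{\sum_{j=1}^p\theta_j(u)T_j(w_j)-\kappa(u)\Big\},
\]
where \emph{none} of the functions $b$, $T_j$, $\theta_j$ is known. We take $\theta$ to be one-to-one, $T_j(W_j)$ and $\theta_j(U)$ to be nondiscrete, and $\theta(U)$ to be sub-Gaussian given $W$. Examples include correlated normal errors observed through unknown transformations, generalized linear models with unknown links, and proportional hazards models. Our results are as follows.

First, if the other proxy is complete, the law of each potential outcome is identified, whether or not any bridge function exists. For $p=1$ nothing more is needed. For $p\ge2$ we exclude a form of Gaussian smoothing that cannot occur when $\theta(U)$ is bounded, and we show by example that this exclusion cannot be omitted. There are two versions of the result, one for each of the routes above; the second uses a mild overlap condition. Both allow $W$ to affect the outcome and $Z$ to affect the treatment.

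Second, when Gaussian smoothing is excluded, the measurement mechanism and the law of the confounder are themselves identified up to relabeling. For this, completeness can be replaced by a much weaker relevance condition. Consequently, when $W$ is independent of treatment and outcome given $U$, the treatment and outcome can do the work of the second proxy. We prove that the conditions needed hold generically even if both are binary. A single proxy with an unknown error law then identifies the causal effect in the presence of a continuous, possibly multivariate, confounder.

The closest earlier results without bridge functions draw on other information. \citet{kuroki2014} and \citet{vollmer2026} use a single proxy whose conditional law given $U$ is known. The method of \citet{hu2008}, applied to causal effects by \citet{deaner2023}, leaves the error laws unrestricted, but needs two complete proxies and a third variable, all conditionally independent; with the outcome as that variable, $W$ may not affect the outcome \citep[see][]{guo2025}. \citet{park2024} use one proxy of the treatment-free potential outcome. Outside causal inference, \citet{schennach2013} identify a latent regression from two variables whose errors are additive on a known scale, and \citet{elbers1982} and \citet{honore1993} identify mixed proportional hazards models using a regressor independent of the frailty or repeated spells. Our main step is to recover the unknown scale $T_j$ from the analytic continuation of the observed law. The remaining step adapts the ``no common zeros'' argument of multichannel blind deconvolution \citep{xu1995}.

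The rest of the paper proceeds as follows. Section~\ref{sec:identification} reviews the proximal framework and gives the results for two proxies. Section~\ref{sec:single} treats identification of the latent law and the case of one proxy. Section~\ref{sec:estimation} concerns estimation and inference. Section~\ref{sec:connection} compares our assumptions with the existence of bridge functions, and Section~\ref{sec:discussion} discusses limitations. Proofs of the theorems are in the Appendix.

\section{Proximal identification without confounding bridge functions}\label{sec:identification}

\subsection{Background}

We observe a binary treatment $A$, a real outcome $Y$, covariates $X$ and proxies $Z$ and $W$. All variables, including $U$, take values in standard Borel spaces. The potential outcomes $Y(a)$ are integrable, and $\psi=\E[Y(1)-Y(0)]$ is the average treatment effect. The first three assumptions are those of \citet{miao2018} and \citet{cui2024}.

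\begin{assumption}\emph{(Consistency, latent exchangeability and positivity)}\label{asm:causal}
$Y=Y(A)$, and for $a=0,1$, $Y(a)\perp A|U,X$ and $\Pr(A=a|U,X)>0$ almost surely.
\end{assumption}

\begin{assumption}\emph{(Valid proxies)}\label{asm:proxy}
$Y\perp Z|U,A,X$ and $W\perp(Z,A)|U,X$.
\end{assumption}

Call a variable $S$ \emph{complete for $U$} if $\E[g(U)|S]=0$ implies $g(U)=0$ almost surely for every square-integrable $g$.

\begin{assumption}\emph{(Completeness)}\label{asm:complete}
Conditionally on $A=a$ and $X=x$, for each $a$ and almost every $x$: \emph{(a)} $Z$ is complete for $U$; \emph{(b)} $W$ is complete for $U$.
\end{assumption}

Each of our results uses at most one of the two parts. Under Assumptions~\ref{asm:causal} and \ref{asm:proxy}, \citet{miao2018} identify $\psi$ from part (a) and a solution $h$ of
\begin{equation}\label{eq:h}
\E[h(W,a,X)|Z,A=a,X]=\E[Y|Z,A=a,X],
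\end{equation}
and \citet{cui2024} identify it from part (b) and a solution $q$ of
\begin{equation}\label{eq:q}
\E[q(Z,a,X)|W,A=a,X]=1/\Pr(A=a|W,X).
\end{equation}
We assume neither equation to be solvable.

A quantity is \emph{identified} under a set of assumptions if it agrees in any two models that satisfy them and give the same law to the observed data. The two models may have different latent spaces. From now on we work within a stratum $X=x$ and drop $X$ from the notation. Every assumption is imposed for almost every $x$, every unknown function and constant may depend on $x$, and marginal statements follow by averaging over $X$.

\subsection{Proxies from an unknown exponential family}

Fix a partition $W=(W_1,\dots,W_p)$. A component $W_j$ may itself be a vector. A random variable is \emph{discrete} if some countable set carries its whole law.

\begin{assumption}\emph{(Unknown exponential family)}\label{asm:exp}
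With respect to some product $\nu=\nu_1\times\dots\times\nu_p$ of $\sigma$-finite measures, $W$ has conditional density
\begin{equation}\label{eq:exp}
f(w|u)=b(w)\exp\{\theta(u)^\top T(w)-\kappa(u)\},\qquad T(w)=(T_1(w_1),\dots,T_p(w_p))^\top,
\end{equation}
for some measurable $b>0$, real-valued $T_j$, and one-to-one $\theta=(\theta_1,\dots,\theta_p)^\top$. For each $j$, neither $T_j(W_j)$ nor $\theta_j(U)$ is discrete.
\end{assumption}

Here $\kappa$ is the normalizing constant. No smoothness or monotonicity is imposed. The function $b$ need not factorize, so the measurement errors may be dependent. The dimension of $U$ need not be known or equal to $p$. Two examples of \eqref{eq:exp} are as follows.

\begin{itemize}
\item[(E1)] $W_j=g_j\{m_j(U)+\epsilon_j\}$, where $\epsilon\sim N(0,\Sigma)$ is independent of $U$. The nonsingular matrix $\Sigma$, the one-to-one map $m$ and the one-to-one functions $g_j$ are unknown. Here $T_j=g_j^{-1}$, $\theta=\Sigma^{-1}m$ and $\kappa=\theta^\top\Sigma\theta/2$.
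\item[(E2)] The $W_j$ are independent given $U$. Each follows, after an unknown transformation, a generalized linear model with constant dispersion and unknown link, or else a proportional hazards model with unknown baseline hazard. In the last case $-T_j$ is the cumulative baseline hazard and $\theta_j$ is the hazard ratio.
\end{itemize}

\begin{assumption}\emph{(Tails)}\label{asm:tail}
$\E\exp\{c\|\theta(U)\|^2-\kappa(U)\}<\infty$ for some $c>0$.
\end{assumption}

By Bayes' rule, this says that $\theta(U)$ is sub-Gaussian given $W$. It holds if $\theta(U)$ is bounded or marginally sub-Gaussian. In (E1) it holds for every law of $U$.

Now let $S$ be an observed variable with $W\perp S|U$, such as $S=(Z,A)$. For $\zeta\in\C^p$ and a measurable set $C$, define
\begin{equation}\label{eq:M}
M_w(\zeta;C)=\E[\exp\{\zeta^\top\theta(U)\}I(S\in C)|W=w],
\end{equation}
with the conditional law computed from \eqref{eq:exp} by Bayes' rule. This is an entire function of $\zeta$ and a complex measure in $C$. Let $e_1,\dots,e_p$ be the coordinate vectors.

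\begin{assumption}\emph{(No Gaussian smoothing)}\label{asm:gauss}
For almost every $w$, the following holds for $v=e_1,\dots,e_p$ and for Lebesgue almost every $v\in\R^p$. There is a set $C$ such that the function $r\mapsto M_w(irv;C)$, $r\in\R$, is not $O(e^{-\delta r^2})$ for any $\delta>0$.
\end{assumption}

The assumption fails if, given $W$, a coordinate of $\theta(U)$ contains a normal summand that is independent of $S$ and of the remainder. Such a summand could equally be counted as measurement error, an ambiguity familiar since \citet{reiersol1950}. The assumption holds for every $S$ when $\theta(U)$ is bounded (Lemma~\ref{lem:facts}).

\subsection{Two new identification results}

Our first theorem replaces the outcome bridge function by the measurement model for $W$.

\begin{theorem}\label{thm:W}
Suppose that Assumptions~\ref{asm:causal}, \ref{asm:proxy}, \ref{asm:complete}(a), \ref{asm:exp} and \ref{asm:tail} hold.
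\begin{itemize}
\item[(1)] If $p=1$, the laws of $Y(0)$ and $Y(1)$, and hence $\psi$, are identified.
\item[(2)] For any $p$, suppose also that Assumption~\ref{asm:gauss} holds with $S=(Z,A)$, as it does if $\theta(U)$ is bounded. Then the same conclusion holds, and the distribution of the conditional effect $\E[Y(1)-Y(0)|U]$ is identified as well.
\end{itemize}
\end{theorem}

The second theorem replaces the treatment bridge function by a measurement model for $Z$. The family may differ between the treatment arms.

\begin{theorem}\label{thm:Z}
Fix $a$. Suppose that Assumptions~\ref{asm:causal}, \ref{asm:proxy} and \ref{asm:complete}(b) hold and that $\E[1/\Pr(A=a|U)]<\infty$. Suppose that, under the conditional law given $A=a$, Assumptions~\ref{asm:exp} and \ref{asm:tail} hold with $Z=(Z_1,\dots,Z_p)$ in the role of $W$. If $p\ge2$, suppose that Assumption~\ref{asm:gauss} holds in the same sense, with $S=W$. Then the law of $Y(a)$ is identified.
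\end{theorem}

\begin{remark}
Neither theorem restricts the conditional law of $Y$ given $(U,W,A)$. The complete proxy is otherwise arbitrary. It is enough that it too satisfy Assumptions~\ref{asm:exp} and \ref{asm:tail} within each arm, since these imply completeness (Lemma~\ref{lem:facts}). In that case neither completeness nor a bridge function has to be assumed.
\end{remark}

In Theorem~\ref{thm:W}(1) the latent law need not be identified. The proof shows that, of any two models that fit the data, the confounder in one is a noisy version of the confounder in the other, and completeness then forces the causal effects to agree. With several components, each of the two confounders can be noisier than the other in some direction, and the conclusion can fail.

\begin{theorem}\label{thm:sharp}
For $p=2$ there are two models that satisfy Assumptions~\ref{asm:causal}--\ref{asm:tail}, including both parts of Assumption~\ref{asm:complete}, and that have the same law of $(Y,W,Z,A)$ but different values of $\psi$. In both, $W$ is the confounder plus an independent normal error.
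\end{theorem}

\section{Identification of the latent law and a single proxy}\label{sec:single}

\subsection{Recovering the measurement mechanism}

We first describe the idea for $p=1$. By Bayes' rule,
\begin{equation}\label{eq:curve}
\Pr(S\in C|W=w)=\frac{\E[e^{\lambda\theta(U)-\kappa(U)}I(S\in C)]}{\E[e^{\lambda\theta(U)-\kappa(U)}]}\quad\text{at }\lambda=T(w).
\end{equation}
As $w$ varies, the data trace out a curve of probability distributions for $S$. Since $T$ is unknown, we see the curve but not its parametrization. However, the right side of \eqref{eq:curve} extends to complex $\lambda$. If the extended curve does not cross itself, then two such parametrizations can differ only by a fractional linear map, which the other assumptions force to be affine. The curve therefore determines its own scale. The condition needed is the following.

\begin{assumption}\emph{(Relevance)}\label{asm:rel}
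For almost every $w$:
\begin{itemize}
\item[(a)] for Lebesgue almost every $v\in\R^p$, the measure $M_w(\lambda v;\cdot)$ is nonzero for all $\lambda\in\C$;
\item[(b)] for each $j$ and all complex $\lambda\neq\tilde\lambda$, the measures $M_w(\lambda e_j;\cdot)$ and $M_w(\tilde\lambda e_j;\cdot)$ are linearly independent.
\end{itemize}
\end{assumption}

Completeness asks $S$ to detect every function of $U$. Relevance asks it to detect only certain combinations of two exponentials. It is implied by completeness (Lemma~\ref{lem:facts}), and we shall see that it can hold when $S$ has four values.

\begin{theorem}\label{thm:latent}
Consider two models, the second marked by primes, in each of which $W\perp S|U$ and Assumptions~\ref{asm:exp}--\ref{asm:rel} hold. If they give the same law to $(W,S)$, there are real constants $\alpha_j\ne0$, $c_j$ and $d_j$ such that $T_j'(W_j)=\alpha_jT_j(W_j)+c_j$ almost surely for each $j$, and
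\[
\big(\theta(U),W,S\big)\ \text{ has the same law as }\ \big(\{\alpha_j\theta'_j(U')+d_j\}_{j\le p},W,S\big).
\]
\end{theorem}

Since $\theta$ is one-to-one, the joint law of $(U,W,S)$ is identified up to a relabeling of $U$.

\begin{remark}
\citet{cui2024} raise the question of how a proxy of high dimension might be coarsened without losing identification. Within the present model, Theorem~\ref{thm:latent} gives an answer. Each component $W_j$, whatever its dimension, can be reduced to the identified scalar $T_j(W_j)$, and no information on the confounder is lost because $U\perp W|T(W)$.
\end{remark}

\subsection{Causal effects from one proxy}

Suppose now that no treatment proxy is available and that $W\perp(A,Y)|U$. We may then apply Theorem~\ref{thm:latent} with $S=(A,Y)$. This variable cannot be complete for a continuous $U$ when $Y$ is binary, so we must ask how often Assumptions~\ref{asm:gauss} and \ref{asm:rel} hold.

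To make the question precise, fix any law of $(U,W)$ satisfying Assumptions~\ref{asm:exp} and \ref{asm:tail}. Let $Y$ be binary, and label the values of $S=(A,Y)$ by $s=0,1,2,3$. Start from any conditional probabilities $\pi^0_s(u)\ge\eta>0$ and perturb them to
\begin{equation}\label{eq:perturb}
\Pr(S=s|U=u)=\pi_s(u)=\pi_s^0(u)+\sum_{n\ge1}\xi_{sn}k_n(u),\quad s=1,2,3,
\end{equation}
with $\pi_0=1-\pi_1-\pi_2-\pi_3$. The $k_n$ are functions bounded by one whose span is dense in $L_2(U)$, and $k_1$ is the indicator of a set of positive probability on which $\theta$ is bounded. The coefficients $\xi_{sn}$ are independent and have Lebesgue densities, and $|\xi_{sn}|\le\eta_n$ for constants with $\sum_n\eta_n<\eta/3$. The perturbation may be arbitrarily small.

\begin{theorem}\label{thm:single}
Suppose that $W\perp(A,Y)|U$ and that Assumptions~\ref{asm:causal}, \ref{asm:exp} and \ref{asm:tail} hold. Let $S=(A,Y)$.
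\begin{itemize}
\item[(1)] (Identification) Under Assumptions~\ref{asm:gauss} and \ref{asm:rel}, the laws of $Y(0)$ and $Y(1)$ and the distribution of $\E[Y(1)-Y(0)|U]$ are identified.
\item[(2)] (Genericity) Under \eqref{eq:perturb}, Assumptions~\ref{asm:gauss} and \ref{asm:rel} hold with probability one.
\end{itemize}
\end{theorem}

If the two assumptions hold for a function of $S$, they hold for $S$. For a general outcome it therefore suffices that they hold for one dichotomization.

\begin{remark}
Like completeness \citep{canay2013}, relevance cannot be confirmed from the data. Take a model of type (E1) with $p=1$. Convolve the measure $\rho$ in \eqref{eq:K} below, in its first argument, with the uniform law on $[-1,1]$, and divide $b$ by $\sinh(T)/T$. The result is a model of the form \eqref{eq:exp} with the same law of $(W,S)$. It violates Assumption~\ref{asm:rel}(a) because $\sinh(\lambda)/\lambda$ has zeros. Part (2) shows that such violations are exceptional.
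\end{remark}

\section{Estimation and inference}\label{sec:estimation}

When only the existence of bridge functions is assumed and both equations are ill-posed, locally uniformly consistent estimation is in general impossible \citep{graham2026}. We now show that Theorem~\ref{thm:W} yields uniform guarantees on a compact nonparametric model. There are no covariates in this section, and $Y\in[0,1]$.

Fix $L>1$, dimensions $d,p,p_z$, and a set $\mathcal R$ of functions $[0,1]^d\to[0,1]$ that is compact in $L_1$. For example, $\mathcal R$ may be a ball of functions of bounded variation, which allows jumps. Let $\cM_L$ be the set of models satisfying Assumptions~\ref{asm:causal} and \ref{asm:proxy} with $U\in[0,1]^d$, $W\in[0,1]^p$ and $Z\in[0,1]^{p_z}$, such that:
\begin{itemize}
\item[(i)] $(U,A)$ has a density $f(u,a)$ with values in $[1/L,L]$, and $\mu_a(u)=\E[Y|U=u,A=a]$ belongs to $\mathcal R$;
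\item[(ii)] the Lebesgue densities of $W$ given $U$, and of $Z$ given $(U,A=a)$ for each $a$, have the form \eqref{eq:exp} with scalar components;
\item[(iii)] in each of these three families, $\log b$, $T_j$ and $\theta_j$ are bounded by $L$ and $L$-Lipschitz, each $T_j$ and $\theta_j$ has a range of length at least $1/L$, and $\|\theta(u)-\theta(\tilde u)\|\ge\|u-\tilde u\|/L$.
\end{itemize}
For a model $m\in\cM_L$ with average treatment effect $\psi_m$, put
\[
H_m(w,z,a)=\big(\Pr(W\le w,Z\le z,A=a),\ \E[YI(Z\le z,A=a)]\big).
\]
Let $\widehat H$ be its empirical counterpart from $n$ independent observations. The maximal inequality for bounded Vapnik--Chervonenkis classes \citep[Theorems 2.6.7 and 2.14.1]{vaart1996} gives $\E_m\|\widehat H-H_m\|_\infty\le C_0n^{-1/2}$, where $C_0$ depends only on $p$ and $p_z$. Let $\widehat m$ minimize $\|\widehat H-H_m\|_\infty$ over $\cM_L$ to within $1/n$. For $0<\alpha<1$, define
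\[
\widehat\psi=\psi_{\widehat m},\qquad \widehat{\mathcal I}=\big\{\psi_m:\ m\in\cM_L,\ \|\widehat H-H_m\|_\infty\le C_0/(\alpha\sqrt n)\big\}.
\]

\begin{theorem}\label{thm:est}
As $n\to\infty$, $\sup_{m\in\cM_L}\E_m|\widehat\psi-\psi_m|\to0$. For every $n$ and $m\in\cM_L$, the set $\widehat{\mathcal I}$ contains $\psi_m$ with probability at least $1-\alpha$. Its diameter is bounded by a deterministic sequence that tends to zero.
\end{theorem}

The proof is by compactness. It gives neither a rate nor an efficient algorithm.

\section{Connection with the bridge function approach}\label{sec:connection}

Whenever the conditions of \citet{miao2018} or \citet{cui2024} hold together with ours, their formulas return the value identified here. Neither set of conditions implies the other, since they allow proxies outside any exponential family. Within an exponential family, however, the existence of a bridge function is a severe restriction.

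To see this, let $p=1$, let $Y$ be bounded, and grant the assumptions of Theorem~\ref{thm:W}. Suppose that a square-integrable $h$ solves \eqref{eq:h}. Completeness of $Z$ gives
\begin{equation}\label{eq:analytic}
\E[Y|U,A=a]=G\{\theta(U)\},\qquad G(\lambda)=\frac{\int h(w,a)b(w)e^{\lambda T(w)}d\nu(w)}{\int b(w)e^{\lambda T(w)}d\nu(w)} .
\end{equation}
Both integrals converge absolutely at almost every value of $\theta(U)$, and the set of real $\lambda$ at which they do so is an interval. Hence $G$ is real analytic in the interior of the convex hull of the support of $\theta(U)$. Under the assumptions of Theorem~\ref{thm:Z}, the same argument applies to a square-integrable solution of \eqref{eq:q}, with $1/\Pr(A=a|U)$ in place of the regression.

For a concrete case, let $U,\epsilon_1,\epsilon_2$ be independent standard normal variables, let $W=U+\epsilon_1$ and $Z=U+\epsilon_2$, and let
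\[
\Pr(A=1|U,Z,W)=\tfrac14+\tfrac12I(U>0),\qquad \Pr(Y=1|U,Z,W,A)=\{1+e^{-A-U}\}^{-1}.
\]
Here the $G$ of \eqref{eq:analytic} would be entire, whereas the logistic function has poles. So there is no square-integrable outcome bridge function. There is no square-integrable treatment bridge function either, because the propensity score jumps. Theorems~\ref{thm:W} and \ref{thm:Z} both apply. They still apply if the proxies are recorded through unknown one-to-one transformations, and they do not require the analyst to know that the errors are normal.

\section{Discussion}\label{sec:discussion}

We have shown that, for proxies from an unknown exponential family with one statistic per component and under the stated tail and nondegeneracy conditions, causal effects are identified without a confounding bridge function. When the proxy is independent of treatment and outcome given the confounder, one proxy generically suffices. The restriction that bridge functions place on the action of the confounder is replaced by a restriction on its measurement.

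The approach has limitations. Identification rests on analytic continuation, so estimation may be slow and sensitive to departures from \eqref{eq:exp}. Where bridge functions are plausible, the root-$n$ methods of \citet{cui2024} remain preferable. Count-valued proxies are not covered, since we need $T_j(W_j)$ to be nondiscrete. Nor do we treat exponential families in which several statistics depend on the same component. Our proof uses the rigidity of one-to-one holomorphic maps of one variable, and that rigidity fails in several variables. Whether the theorems extend to such families, and what the optimal rate of estimation is in $\cM_L$, are open questions.

\newpage
\appendix
\begin{center}
\LARGE Appendix
\end{center}

\section{Notation and preliminary lemmas}\label{app:prelim}

Let Assumptions~\ref{asm:exp} and \ref{asm:tail} hold, and let $W\perp S|U$, where $S$ takes values in $\cS$. A one-to-one Borel map between standard Borel spaces has a Borel inverse on its image, so we identify $U$ with $\theta=\theta(U)\in\R^p$. We then write $\kappa(\theta)=\log\int be^{\theta^\top T}d\nu$. Since $b>0$, the law of $W_j$ is equivalent to $\nu_j$. We take $\nu_j$ to be that law, absorbing the change into $b$. Thus two models with the same law of $W$ share $\nu$.

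Let $P$ be the law of $(\theta,S)$, and define
\begin{equation}\label{eq:K}
\rho(d\theta,ds)=e^{-\kappa(\theta)}P(d\theta,ds),\qquad K(\zeta;C)=\int e^{\zeta^\top\theta}I(s\in C)\,\rho(d\theta,ds).
\end{equation}
Assumption~\ref{asm:tail} and the inequality $x^\top\theta\le c\|\theta\|^2+\|x\|^2/(4c)$ show that $K(\cdot;C)$ is entire, with
\begin{equation}\label{eq:growth}
|K(\zeta;C)|\le c_1\exp\{\|\mathrm{Re}\,\zeta\|^2/(4c)\}.
\end{equation}
Moreover
\begin{equation}\label{eq:obs}
\Pr(W\in dw,S\in C)=b(w)K(T(w);C)\,\nu(dw),\qquad M_w(\zeta;C)=\frac{K(T(w)+\zeta;C)}{K(T(w);\cS)}.
\end{equation}

The following changes, with $\kappa$ adjusted accordingly, alter neither the model nor the validity of any assumption. We call them \emph{re-expressions}.
\begin{itemize}
\item Replace $(T_j,\theta_j)$ by $(T_j/\alpha,\alpha\theta_j)$, where $\alpha\neq0$.
\item Add a constant vector to $T$.
\item Replace $(\theta,b)$ by $(\theta+d,be^{-d^\top T})$.
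\item Multiply $b$ by a positive constant.
\end{itemize}

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(1)] For each $\zeta\in\C^p$, the variable $e^{\zeta^\top\theta-\kappa(\theta)}$ is square integrable.
\item[(2)] An entire function on $\C^p$ that vanishes at $T(w)$ for almost every $w$ is identically zero.
\item[(3)] For each $j$, the random variables $e^{\lambda\theta_j}$, $\lambda\in\C$, are linearly independent.
\item[(4)] $W$ is complete for $U$.
\item[(5)] If $S$ is complete for $U$, Assumption~\ref{asm:rel} holds.
\item[(6)] The Fourier transform of a nonzero finite measure with compact support in $\R$ is not $O(e^{-\delta r^2})$ for any $\delta>0$. In particular, Assumption~\ref{asm:gauss} holds if $\theta$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Restricting the integral that defines $\kappa$ to a set of positive measure on which $T$ is bounded gives $\kappa(\theta)\ge-c_2(1+\|\theta\|)$. Hence $|e^{\zeta^\top\theta-\kappa}|^2\le e^{c_3(1+\|\theta\|)-\kappa}$, which is integrable by Assumption~\ref{asm:tail}.

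(2) Under $\nu$, the law of $T$ is the product of the laws of the $T_j(W_j)$. By continuity, the function vanishes on the product of their supports. Each support is uncountable and so has a finite limit point. Apply the identity theorem in one variable at a time.

(3) A nontrivial finite combination of the functions $x\mapsto e^{\lambda x}$ has at most countably many zeros, and $\theta_j$ is not discrete.

(4) Let $g$ be square integrable with $\E[g(\theta)|W]=0$. The function $\zeta\mapsto\E[g(\theta)e^{\zeta^\top\theta-\kappa(\theta)}]$ is entire by (1), and it vanishes at $T(w)$ for almost every $w$. By (2) and uniqueness of Laplace transforms, $g(\theta)=0$ almost surely.

(5) Suppose that $\sum_lc_lM_w(\zeta_l;\cdot)=0$ for a finite sum. Then $\E[g(\theta)|S]=0$ for $g(\theta)=e^{T(w)^\top\theta-\kappa(\theta)}\sum_lc_le^{\zeta_l^\top\theta}$. By (1), completeness applies to the real and imaginary parts of $g$, so $\sum_lc_le^{\zeta_l^\top\theta}=0$ almost surely. This is impossible for a single nonzero term, which gives part (a) of the assumption. Part (b) follows from (3).

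(6) Under such decay, Fourier inversion would give the measure a density that extends to an entire function. That density vanishes outside a bounded interval, and hence everywhere. For the last claim take $C=\cS$.
\end{proof}

We use three classical results of complex analysis.
\begin{itemize}
\item \emph{Rad\'o's theorem} \citep[Chapter 12]{rudin1987}. A continuous function on an open subset of $\C$ that is holomorphic off its zero set is holomorphic.
\item \emph{Hadamard's factorization theorem} \citep[Chapter 2]{boas1954}, in the following form. If two nonzero entire functions of order at most two have the same zeros with the same multiplicities, their ratio is the exponential of a polynomial of degree at most two.
\item \emph{Local structure of analytic sets} \citep[Chapter 1]{chirka1989}. Let $\Gamma\ne\C^2$ be the common zero set of a family of entire functions on $\C^2$. For each nonisolated point of $\Gamma$ there is a one-to-one holomorphic map from a disc into $\Gamma$ that sends the center to that point.
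\end{itemize}

\begin{lemma}\label{lem:curve}
Let $\Gamma$ be the common zero set of a family of entire functions on $\C^2$. Suppose that $\Gamma$ is uncountable and that both coordinate projections are one-to-one on $\Gamma$. Then there is a M\"obius transformation $\varphi$ such that $(\lambda,\varphi(\lambda))\in\Gamma$ whenever $\lambda$ and $\varphi(\lambda)$ are finite.
\end{lemma}

\begin{proof}
The set $\Gamma_1$ of nonisolated points of $\Gamma$ is closed, and it is nonempty because $\Gamma$ is uncountable. It is the graph of a one-to-one function $\varphi$ on some set $D\subset\C$.

Through a point of $\Gamma_1$, take a one-to-one holomorphic disc $\tau\mapsto(x(\tau),y(\tau))$ in $\Gamma$. This disc lies in $\Gamma_1$. The function $x$ is one-to-one, so it maps conformally onto an open set, and on that set $\varphi=y\circ x^{-1}$. Thus $D$ is open and $\varphi$ is holomorphic.

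If $\lambda_n\in D$ converges to a point of $\C\setminus D$, then $|\varphi(\lambda_n)|\to\infty$, since $\Gamma_1$ is closed. Setting $\varphi=\infty$ off $D$ therefore gives a continuous map from $\C$ to the Riemann sphere. Near a point of $\C\setminus D$, the function $1/\varphi$ is continuous and is holomorphic off its zero set. By Rad\'o's theorem it is holomorphic there. So $\varphi$ is a nonconstant meromorphic function on $\C$.

It has at most one pole, since otherwise it would take large finite values twice. Hence it is one-to-one on $\C$. Outside the unit disc it omits the open set $\varphi(\{|\lambda|<1\})$, so it extends meromorphically to infinity. A one-to-one rational function is a M\"obius transformation.
\end{proof}

\section{Proof of Theorem~\ref{thm:latent}}\label{app:latent}

The next lemma also covers the case needed for Theorem~\ref{thm:W}(1). We write $N(d\theta;\theta',\sigma)$ for the normal law with mean $\theta'$ and variance $\sigma$, which is the point mass at $\theta'$ when $\sigma=0$.

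\begin{lemma}\label{lem:main}
Consider two models with the same law of $(W,S)$, in each of which $W\perp S|U$ and Assumptions~\ref{asm:exp} and \ref{asm:tail} hold. Suppose that either
\begin{itemize}
\item[(I)] Assumptions~\ref{asm:gauss} and \ref{asm:rel} hold in both models, or
\item[(II)] $p=1$ and $S$ is complete for the latent variable in both models.
\end{itemize}
Then, after re-expressions and possibly an exchange of the two models, there is $\sigma\ge0$ such that
\begin{equation}\label{eq:main}
T'=T,\qquad b'=be^{\sigma T^\top T/2},\qquad K(\zeta;C)=e^{\sigma\zeta^\top\zeta/2}K'(\zeta;C).
\end{equation}
The first two equalities hold almost everywhere, and $\sigma=0$ in case (I). Furthermore,
\begin{equation}\label{eq:Q}
P(d\theta,ds)=\int Q(d\theta|\theta')P'(d\theta',ds),\qquad Q(d\theta|\theta')=e^{\kappa(\theta)-\kappa'(\theta')}N(d\theta;\theta',\sigma).
\end{equation}
Here $Q$ is a Markov kernel, and it is the identity when $\sigma=0$.
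\end{lemma}

\begin{proof}
By Lemma~\ref{lem:facts}(5), Assumption~\ref{asm:rel} holds in both cases. Apply \eqref{eq:obs} to a countable algebra that generates the measurable subsets of $\cS$. This gives a set $\Omega$ of full $\nu$-measure such that
\begin{equation}\label{eq:equal}
b(w)K(T(w);\cdot)=b'(w)K'(T'(w);\cdot)\quad\text{as measures, for all }w\in\Omega .
\end{equation}
By Fubini's theorem we can choose $w^0\in\Omega$ with two further properties. First, for each $j$, the point obtained from $w^0$ by changing its $j$th component to $w_j$ lies in $\Omega$ for almost every $w_j$. Second, the conditions in Assumption~\ref{asm:rel}, and in case (I) those in Assumption~\ref{asm:gauss}, hold at $w^0$ in both models. Re-express the models so that $T(w^0)=T'(w^0)=0$. Then $K$ and $K'$ are constant multiples of $M_{w^0}$ and $M'_{w^0}$, and so they satisfy these conditions.

\medskip\noindent
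\emph{Step 1: the two scales differ by a M\"obius transformation.}
Fix $j$. Put $F_C(\lambda)=K(\lambda e_j;C)$ and $G_C(\lambda)=K'(\lambda e_j;C)$, and let
\[
\Gamma=\{(\lambda,\lambda')\in\C^2:\ F_C(\lambda)G_B(\lambda')=F_B(\lambda)G_C(\lambda')\text{ for all measurable }B,C\}.
\]
By Assumption~\ref{asm:rel}(b), the measures $F_\cdot(\lambda)$ and $G_\cdot(\lambda')$ are never zero, so $(\lambda,\lambda')\in\Gamma$ exactly when they are proportional. The same assumption shows that both projections are one-to-one on $\Gamma$. By \eqref{eq:equal}, $\Gamma$ contains $(0,0)$, and it contains $(T_j(w_j),T'_j(w_j))$ for almost every $w_j$. It is therefore uncountable. Let $\varphi$ be the M\"obius transformation given by Lemma~\ref{lem:curve}.

\medskip\noindent
\emph{Step 2: the transformation is affine.}
Suppose not, so that $\varphi(\infty)$ is finite. Neither $F_\cS$ nor $G_\cS$ is identically zero, and
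\begin{equation}\label{eq:ratio}
F_C/F_\cS=(G_C/G_\cS)\circ\varphi .
\end{equation}
For large $|\lambda|$, proportionality shows that $F_\cS(\lambda)=0$ only if $G_\cS(\varphi(\lambda))=0$. As $G_\cS$ has no zeros in some punctured neighborhood of $\varphi(\infty)$, the function $F_\cS$ has finitely many zeros. By \eqref{eq:growth} and Hadamard's theorem,
\[
F_\cS(\lambda)=R_\cS(\lambda)e^{\gamma_1\lambda+\gamma_2\lambda^2}
\]
for a polynomial $R_\cS$. The constants $\gamma_1,\gamma_2$ are real, because $F_\cS$ is real on the real line and this representation is unique.

By \eqref{eq:ratio}, $F_C/F_\cS$ is meromorphic at infinity. The order of its pole there is at most the order of vanishing of $G_\cS$ at $\varphi(\infty)$, which does not depend on $C$. Hence the entire functions $R_C(\lambda)=F_C(\lambda)e^{-\gamma_1\lambda-\gamma_2\lambda^2}$ are polynomials of degree at most some fixed $k$.

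In case (I), $\gamma_2>0$ would give $F_C(ir)=O(e^{-\gamma_2r^2/2})$ for every $C$, contrary to Assumption~\ref{asm:gauss} with $v=e_j$. If $\gamma_2\le0$, boundedness of $F_\cS$ on the imaginary axis forces $\gamma_2=0$ and $R_\cS$ to be constant. Then $\theta_j=\gamma_1$ almost surely, contrary to Assumption~\ref{asm:exp}.

In case (II), choose distinct reals $\lambda_0,\dots,\lambda_{k+1}$, and reals $c_l$, not all zero, such that $\sum_lc_lR(\lambda_l)e^{\gamma_1\lambda_l+\gamma_2\lambda_l^2}=0$ for every polynomial $R$ of degree at most $k$. Then $\sum_lc_lK(\lambda_l;\cdot)=0$. Completeness and Lemma~\ref{lem:facts}(1) give $\sum_lc_le^{\lambda_l\theta}=0$ almost surely, contrary to Lemma~\ref{lem:facts}(3).

So $\varphi$ is affine. Its graph is all of $\Gamma$, since the first projection is one-to-one. The graph contains $(0,0)$ and another real point, so $\varphi(\lambda)=\alpha_j\lambda$ with $\alpha_j$ real and nonzero. Thus $T'_j=\alpha_jT_j$ almost everywhere. We do this for each $j$ and re-express the second model so that $T'=T$. The rescaling preserves the conditions at $w^0$.

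\medskip\noindent
\emph{Step 3: the transforms differ by the exponential of a quadratic.}
By \eqref{eq:equal} and Lemma~\ref{lem:facts}(2),
\begin{equation}\label{eq:cross}
K(\zeta;C)K'(\zeta;\cS)=K'(\zeta;C)K(\zeta;\cS)\quad\text{for all }\zeta\in\C^p\text{ and all }C .
\end{equation}
Let $\beta=K(\cdot;\cS)/K'(\cdot;\cS)$. This function is positive on $\R^p$ and holomorphic near zero. Take $v$ for which Assumption~\ref{asm:rel}(a) holds in both models. The meromorphic function $\lambda\mapsto\beta(\lambda v)$ satisfies $K(\lambda v;C)=\beta(\lambda v)K'(\lambda v;C)$ for every $C$. It has no pole, since at each $\lambda$ some $K'(\lambda v;C)$ is nonzero. By symmetry it has no zero.

By \eqref{eq:growth} and Hadamard's theorem, $\log\beta(\lambda v)$ is a polynomial in $\lambda$ of degree at most two. Therefore each homogeneous term of degree three or more in the Taylor series of $\log\beta$ at zero vanishes at almost every $v\in\R^p$, and hence vanishes identically. By analytic continuation,
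\[
K(\zeta;C)=\exp(d_0+d^\top\zeta+\zeta^\top\Delta\zeta/2)K'(\zeta;C)
\]
for real $d_0$ and $d$ and a real symmetric matrix $\Delta$. Shifting $\theta'$ and rescaling $b'$ removes $d$ and $d_0$.

\medskip\noindent
\emph{Step 4: conclusion.}
In case (I), take $v$ for which Assumption~\ref{asm:gauss} holds in both models. We have $K(irv;C)=e^{-r^2v^\top\Delta v/2}K'(irv;C)$, and both transforms are bounded in $r$. Thus $v^\top\Delta v>0$ would violate the assumption in the first model, and $v^\top\Delta v<0$ would violate it in the second. This holds for almost every $v$, so $\Delta=0$. In case (II), $\Delta$ is a number $\sigma$, and after exchanging the models if necessary, $\sigma\ge0$. The relation between $b$ and $b'$ in \eqref{eq:main} now follows from \eqref{eq:equal}.

By uniqueness of Laplace transforms, $\rho(d\theta,ds)=\int N(d\theta;\theta',\sigma)\rho'(d\theta',ds)$. Multiplying by $e^{\kappa(\theta)}$ gives \eqref{eq:Q}. Finally, by Tonelli's theorem,
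\[
\int e^{\kappa(\theta)}N(d\theta;\theta',\sigma)=\int b\,e^{\theta'^\top T+\sigma T^\top T/2}d\nu=e^{\kappa'(\theta')},
\]
so $Q$ is a Markov kernel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Case (I) applies. After the re-expressions, the two models have the same $T$, the same $b$ and the same law of $(\theta,S)$. Since $W\perp S|\theta$, they have the same law of $(\theta,W,S)$. Undoing the re-expressions gives the stated affine relations.
\end{proof}

\section{Proofs of Theorems~\ref{thm:W} and \ref{thm:Z}}

Write $(Qg)(\theta')=\int g(\theta)Q(d\theta|\theta')$, and write $\E'$ for expectation in the second model. Fix $a$ and a bounded measurable function $\ell$. Let $\mu(\theta)$ be a bounded version of $\E[\ell(Y)|\theta,A=a]$, and define $\mu'$ likewise. By Assumption~\ref{asm:causal}, $\E[\ell\{Y(a)\}]=\E[\mu(\theta)]$. It thus suffices to show that $\E[\mu(\theta)]=\E'[\mu'(\theta')]$ for any two models with the same observed law. This claim is symmetric in the two models.

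\begin{proof}[Proof of Theorem~\ref{thm:W}]
By Assumption~\ref{asm:complete}(a), $S=(Z,A)$ is complete for $U$. Lemma~\ref{lem:main} therefore applies: in case (II) for part (1), and, by Lemma~\ref{lem:facts}(5), in case (I) for part (2). Using $Y\perp Z|U,A$ in both models, and then \eqref{eq:Q},
\[
\E'[\mu'(\theta')|Z,A=a]=\E[\ell(Y)|Z,A=a]=\E[\mu(\theta)|Z,A=a]=\E'[(Q\mu)(\theta')|Z,A=a].
\]
Completeness in the second model gives $\mu'=Q\mu$ almost surely given $A=a$. By positivity, this also holds almost surely without conditioning. Using \eqref{eq:Q} again,
\[
\E'[\mu'(\theta')]=\E'[(Q\mu)(\theta')]=\E[\mu(\theta)].
\]
Note that this argument uses only the law of $(W,Z,A)$ and the regression $\E[\ell(Y)|Z,A]$.

In part (2), $Q$ is the identity. The two models then have the same law of $\theta$ and, for each $a$, the same conditional law of $Y$ given $(\theta,A=a)$. By Assumption~\ref{asm:causal}, the latter is the conditional law of $Y(a)$ given $\theta$. The distribution of the conditional effect therefore agrees.
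\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
Apply Lemma~\ref{lem:main} to the conditional laws given $A=a$, with $Z$ as the exponential family proxy and $S=W$. Let $P_a$ and $P'_a$ be the laws of $\theta$ and $\theta'$ given $A=a$.

Since $Y\perp Z|U,A$, the observed measure $\E[\ell(Y)I(Z\in dz)|A=a]$ has density $b(z)\int\mu\, e^{T(z)^\top\theta-\kappa}dP_a$, and similarly in the second model. By \eqref{eq:main} and Lemma~\ref{lem:facts}(2),
\[
\int\mu(\theta)e^{\zeta^\top\theta-\kappa(\theta)}P_a(d\theta)=e^{\sigma\zeta^\top\zeta/2}\int\mu'(\theta')e^{\zeta^\top\theta'-\kappa'(\theta')}P'_a(d\theta')
\]
for all $\zeta$. Inverting the transforms and multiplying by $e^{\kappa(\theta)}$ gives
\begin{equation}\label{eq:muQ}
\mu(\theta)P_a(d\theta)=\int\mu'(\theta')Q(d\theta|\theta')P'_a(d\theta').
\end{equation}

Let $\omega(\theta)=1/\Pr(A=a|\theta)$, and define $\omega'$ likewise. Both are square integrable given $A=a$ by hypothesis, and so is $Q\omega$ by Jensen's inequality and \eqref{eq:Q}. Since $W\perp A|U$, we have $\E[I(A=a)\omega(\theta)|W]=1$. Together with \eqref{eq:Q}, this yields
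\[
\E'[(Q\omega)(\theta')|W,A=a]=\E[\omega(\theta)|W,A=a]=\frac1{\Pr(A=a|W)}=\E'[\omega'(\theta')|W,A=a].
\]
Assumption~\ref{asm:complete}(b) gives $Q\omega=\omega'$. By \eqref{eq:muQ},
\[
\E[\mu(\theta)]=\Pr(A=a)\int\mu\,\omega\,dP_a=\Pr(A=a)\int\mu'\,Q\omega\,dP'_a=\E'[\mu'(\theta')].\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Let $\Pr(A=1)=1/2$. Let $V$ be $N(0,I_2)$ given $A=1$ and $N((t,0)^\top,I_2)$ given $A=0$, where $t$ is chosen below. Let $N_1,N_2,\epsilon_1,\epsilon_2$ be independent standard normal variables, independent of $(V,A)$, and put
\[
U=V+(N_1,0),\qquad U'=V+(0,N_2),\qquad W=V+(N_1+\epsilon_1,N_2+\epsilon_2).
\]
Then $W-U$ is a nonsingular normal vector independent of $(U,V,A)$, and $W-U'$ is one independent of $(U',V,A)$. Both $U$ and $U'$ thus satisfy Assumptions~\ref{asm:exp} and \ref{asm:tail}. By Lemma~\ref{lem:facts}(4), applied within each arm, both satisfy Assumption~\ref{asm:complete}(b).

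Let $g$ be the indicator of $[0,1]^2$, let $\gamma(x)=\Pr(x+N_1\in[0,1])>0$, and define
\[
G(v)=\E[g(U)-g(U')|V=v]=\gamma(v_1)I(0\le v_2\le1)-I(0\le v_1\le1)\gamma(v_2).
\]
By symmetry, $\E[G(V)|A=1]=0$. Given $A=0$, the first coordinate of $U$ is $N(t,2)$ and that of $U'$ is $N(t,1)$, while the second coordinates are independent of the first and free of $t$. Hence $\E[g(U)|A=0]/\E[g(U')|A=0]\to\infty$ as $t\to\infty$. Fix $t$ with $\E[G(V)|A=0]>0$.

\medskip\noindent
\emph{The treatment proxy.}
Choose functions $k_{1n}$, $n\ge1$, bounded by one, whose span is dense in the orthogonal complement of $\{1,G\}$ in $L_2(V|A=1)$. They are obtained by projecting and rescaling a countable dense set of bounded functions. Similarly, choose $k_{0n}$ with span dense in the orthogonal complement of the constants in $L_2(V|A=0)$. Generate $Z\in\{1,2,\dots\}\times\{-1,1\}$ from $(V,A)$ alone by
\[
\Pr\{Z=(n,s)|V,A=a\}=2^{-n-1}\{1+sk_{an}(V)\}.
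\]
For square-integrable $F$, the equation $\E[F(V)|Z,A=a]=0$ then holds exactly when $F=0$ if $a=0$, and exactly when $F$ is a multiple of $G$ if $a=1$.

We check that $Z$ is complete for $U$ in each arm. Suppose that $\E[\phi(U)|Z,A=a]=0$ with $\phi$ square integrable. Then $F(v)=\E[\phi(v_1+N_1,v_2)]$ equals a multiple of $G$ almost everywhere. For almost every $v_2$, the function $F(\cdot,v_2)$ is a convolution with the normal density and is continuous. But $G(\cdot,v_2)$ jumps at zero for every $v_2$. So $F=0$, and then $\phi=0$ by uniqueness of Laplace transforms. Exchanging the coordinates shows that $Z$ is complete for $U'$ as well.

\medskip\noindent
\emph{The outcome.}
In the first model the confounder is $U$. Given all the variables above, let $Y(0)$ and $Y(1)$ be independent Bernoulli variables with means
\[
\frac12\qquad\text{and}\qquad\frac12+\delta\,\frac{g(U)g(W)}{f(W|U)}.
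\]
In the second model, use $U'$ and the conditional density of $W$ given $U'$ instead. Both densities are bounded away from zero on $[0,1]^2\times[0,1]^2$, so these means lie in $[0,1]$ for a small $\delta>0$. In each model $(W,Y(0),Y(1))$ is independent of $(Z,A)$ given the confounder. Thus Assumptions~\ref{asm:causal} and \ref{asm:proxy} hold with $Y=Y(A)$.

The two models share the law of $(W,Z,A)$ and the law of the data on $\{A=0\}$. In the first model,
\begin{align*}
\Pr(Y=1,W\in dw,Z=z,A=1)={}&\tfrac12\Pr(W\in dw,Z=z,A=1)\\&+\delta\,\E[g(U)I(Z=z,A=1)]\,g(w)\,dw .
\end{align*}
The second model gives the same value, because $\E[G(V)|Z,A=1]=0$. So the observed laws agree. The two effects are $\delta\E[g(U)]$ and $\delta\E[g(U')]$, and they differ by $\delta\E[G(V)|A=0]/2>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}

\begin{proof}
(1) By Theorem~\ref{thm:latent}, the law of $(U,A,Y)$ is identified up to a one-to-one relabeling of $U$. By Assumption~\ref{asm:causal}, the conditional law of $Y(a)$ given $U$ is that of $Y$ given $(U,A=a)$. The quantities in the statement are unchanged by the relabeling.

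(2) Fix $w$ and $v\neq0$. We show that the conditions in Assumptions~\ref{asm:gauss} and \ref{asm:rel} at this $w$ and $v$ hold for almost every $\xi=(\xi_{sn})$. The claim then follows from Fubini's theorem. That theorem applies because $M_w(\zeta;C)$ is jointly continuous in $(\xi,T(w),\zeta)$, with $\xi$ in a compact product of intervals, so that each exceptional set of triples $(\xi,T(w),v)$ is a countable union of closed sets.

Let $\E_w$ denote expectation over $U$ given $W=w$, which does not depend on $\xi$. We use one fact repeatedly. Suppose that $g_1,\dots,g_r$ are linearly independent real random variables, each a finite combination of exponentials $e^{\zeta^\top\theta}$. Then
\begin{equation}\label{eq:rank}
\text{the matrix }\big(\E_w[g_lk_n]\big)_{l\le r,\,n\ge1}\text{ has rank }r .
\end{equation}
Indeed, $g_le^{T(w)^\top\theta-\kappa}$ is square integrable by Lemma~\ref{lem:facts}(1), and the $k_n$ have dense span. In particular, let $g$ be a fixed nonzero complex combination of exponentials and let $s\in\{1,2,3\}$. Then $\E_w[g\pi_s]$ is a nonconstant affine function of some $\xi_{sn}$, and so it is almost surely nonzero.

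\medskip\noindent
\emph{Assumption~\ref{asm:gauss}.}
The bounded functions $k$ for which $\E_w[e^{irv^\top\theta}k]=O(e^{-\delta r^2})$ for some $\delta>0$ form a linear space. By Lemma~\ref{lem:facts}(6), this space does not contain $k_1$. Given the other coefficients, $\pi_1$ therefore lies in it for at most one value of $\xi_{11}$.

\medskip\noindent
\emph{Assumption~\ref{asm:rel}(a).}
The entire function $\lambda\mapsto\E_w[e^{\lambda v^\top\theta}]=M_w(\lambda v;\cS)$ does not depend on $\xi$ and has at most countably many zeros. At each zero, $\E_w[e^{\lambda v^\top\theta}\pi_1]\ne0$ almost surely.

\medskip\noindent
\emph{Assumption~\ref{asm:rel}(b).}
Fix $j$, and let $F(\lambda)=\E_w[e^{\lambda\theta_j}]$ and $F_s(\lambda)=\E_w[e^{\lambda\theta_j}\pi_s]$. We must show that, almost surely, the vectors $(F,F_1,F_2,F_3)$ at $\lambda$ and $\tilde\lambda$ are linearly independent for all $\lambda\ne\tilde\lambda$. By the previous paragraph with $v=e_j$, we may assume that $F_1$ is nonzero at every zero of $F$. This settles all pairs at which exactly one of $F(\lambda)$ and $F(\tilde\lambda)$ vanishes.

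There are countably many pairs at which both vanish. For such a pair, condition on $\pi_1$. The determinant $F_1(\lambda)F_2(\tilde\lambda)-F_1(\tilde\lambda)F_2(\lambda)$ equals $\E_w[g\pi_2]$ with $g=F_1(\lambda)e^{\tilde\lambda\theta_j}-F_1(\tilde\lambda)e^{\lambda\theta_j}$. This $g$ is nonzero by Lemma~\ref{lem:facts}(3), so the determinant is almost surely nonzero.

For the remaining pairs, linear dependence means that
\begin{equation}\label{eq:bad}
\E_w[g_{\lambda,\tilde\lambda}\,\pi_s]=0\ \text{ for }s=1,2,3,\qquad g_{\lambda,\tilde\lambda}=\frac{e^{\lambda\theta_j}}{F(\lambda)}-\frac{e^{\tilde\lambda\theta_j}}{F(\tilde\lambda)} .
\end{equation}
Let $r$ be the dimension of the real span of the real and imaginary parts of $g_{\lambda,\tilde\lambda}$. Split the pairs into three real manifolds.
\begin{itemize}
\item Both $\lambda$ and $\tilde\lambda$ are real. The dimension is two, $g_{\lambda,\tilde\lambda}$ is real and nonzero, and $r=1$.
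\item The pair is complex conjugate. The dimension is two, $g_{\lambda,\tilde\lambda}$ is purely imaginary and nonzero, and $r=1$.
\item All other pairs. The dimension is four. The conjugate of $g_{\lambda,\tilde\lambda}$ has a different set of exponents, so by Lemma~\ref{lem:facts}(3) it is not a multiple of $g_{\lambda,\tilde\lambda}$, and $r=2$.
\end{itemize}
In each case \eqref{eq:bad} consists of $3r$ real equations, and $3r$ exceeds the dimension of the manifold.

By \eqref{eq:rank} and continuity, each manifold is covered by countably many relatively open pieces with the following property. On a piece there is a fixed set $J$ of $r$ indices such that \eqref{eq:bad} can be solved uniquely for the $3r$ coefficients $(\xi_{sn})_{s\le3,\,n\in J}$. Given all other coefficients, the solution is a smooth function of $(\lambda,\tilde\lambda)$. Its image is the smooth image of a manifold of dimension less than $3r$, and so it is Lebesgue null in $\R^{3r}$. The coefficients are independent and have densities. Hence, almost surely, \eqref{eq:bad} has no solution on any piece.
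\end{proof}

\section{Proof of Theorem~\ref{thm:est}}

\begin{proof}
We first check that every $m\in\cM_L$ satisfies the assumptions of Theorem~\ref{thm:W}(2). The gradient of a Lipschitz function on a cube vanishes almost everywhere on each level set. If the function took only countably many values outside a null set, it would therefore be constant. So by (iii), none of the statistics or natural parameters is discrete. Each $\theta$ is bounded and one-to-one. Thus Assumptions~\ref{asm:exp}--\ref{asm:gauss} hold, and $Z$ is complete in each arm by Lemma~\ref{lem:facts}(4).

The function $H_m$ determines the law of $(W,Z,A)$ and the regression $\E[Y|Z,A]$. By the proof of Theorem~\ref{thm:W} with $\ell(y)=y$ on $[0,1]$,
\begin{equation}\label{eq:inj}
H_m=H_{m'}\quad\text{implies}\quad\psi_m=\psi_{m'} .
\end{equation}

Both $H_m$ and $\psi_m$ depend on $m$ only through the functions listed in (i)--(iii), and every admissible choice of these functions arises from some $m\in\cM_L$. Give the densities $f(\cdot,a)$ the weak-$*$ topology of $L_\infty$, the regressions $\mu_a$ the $L_1$ topology, and the Lipschitz functions the uniform topology. All the constraints are closed. By the Banach--Alaoglu and Arzel\`a--Ascoli theorems, the parameter set is compact and metrizable. In particular, $\widehat m$ may be chosen measurably from a countable dense subset.

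The functional
\[
\psi_m=\int\{\mu_1(u)-\mu_0(u)\}\{f(u,0)+f(u,1)\}\,du
\]
is continuous, because it pairs an $L_1$-convergent factor with a bounded, weak-$*$ convergent one. The conditional distribution functions of the proxies converge uniformly along any convergent sequence of parameters, so the same argument shows that $H_m(w,z,a)$ is continuous in $m$ at each $(w,z,a)$. The conditional densities are uniformly bounded, so the functions $H_m$ are uniformly Lipschitz in $(w,z)$. Hence $m\mapsto H_m$ is continuous in the supremum norm.

Compactness and \eqref{eq:inj} now give
\[
\chi(\delta):=\sup\{|\psi_m-\psi_{m'}|:\ m,m'\in\cM_L,\ \|H_m-H_{m'}\|_\infty\le\delta\}\to0\quad\text{as }\delta\to0 .
\]
We have $\|H_{\widehat m}-H_m\|_\infty\le2\|\widehat H-H_m\|_\infty+1/n$ and $|\widehat\psi-\psi_m|\le2$. By Markov's inequality, for every $\delta>0$,
\[
\sup_{m\in\cM_L}\E_m|\widehat\psi-\psi_m|\le\chi(\delta)+2\,(2C_0n^{-1/2}+n^{-1})/\delta .
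\]
Letting $n\to\infty$ and then $\delta\to0$ proves the first claim. Markov's inequality also shows that $\|\widehat H-H_m\|_\infty\le C_0/(\alpha\sqrt n)$ with probability at least $1-\alpha$, which gives the coverage. By the triangle inequality, the diameter of $\widehat{\mathcal I}$ is at most $\chi\{2C_0/(\alpha\sqrt n)\}$.
\end{proof}

\end{document}
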